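# From higher degree stochastic dominance to mean-risk models: Semideviations as building blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kusuoka's theorem describes the coherent mean-risk models that are consistent with second degree stochastic dominance. This paper treats the same question for every integer degree $k\ge 3$. Outcomes are bounded random variables on an atomless probability space, and risk measures are convex, positively homogeneous and shift invariant. We show that every consistent risk measure agrees, within a factor depending only on $k$, with a supremum of mixtures of higher moment deviations, which are built from semideviations below optimized targets. For the third degree the factor is at most $5/2$. It cannot be reduced to one: every pointwise closed family of consistent building blocks that gives an exact representation has infinite Hausdorff dimension. We also show that the central semideviation of order $k-1$ is, up to scale, the least nonzero consistent risk measure, and we find the best constant in this comparison.

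*Keywords:* Decisions under risk; Stochastic dominance; Mean-risk model; Semideviation; Kusuoka representation

## 1. Introduction

A mean-risk model should never prefer an outcome that all the decision makers concerned regard as inferior. Our aim is to describe the models that pass this test when the decision makers are averse to downside risk as well as to dispersion.

Outcomes in this paper are bounded random variables on an atomless probability space, and more is better. Portfolio returns are the usual illustration. Unless stated otherwise, risk measures are convex, positively homogeneous and unaffected by the addition of a constant.

Ogryczak and Ruszczyński (1999) proved that the absolute and standard semideviations give mean-risk models consistent with second degree stochastic dominance when the trade-off coefficient is at most one. For that degree the picture has since been completed. By the theorem of Kusuoka (2001), complemented by Jouini et al. (2006), every consistent risk measure is a supremum of mixtures of conditional value-at-risk (CVaR) deviations. Frittelli and Rosazza Gianin (2005) dispensed with homogeneity, and Mao and Wang (2020) with convexity.

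Dominance of degree $k\ge3$ (Whitmore, 1970; Fishburn, 1980) ranks more pairs of outcomes, which makes it useful in portfolio selection (Post and Kopa, 2017; Lakshmanan et al., 2025). It also makes consistency harder to achieve. Put $p=k-1$ and $\mu_X=E\{X\}$. One consistent risk measure is the *central semideviation*

$$\bar\delta_X=\|(\mu_X-X)_+\|_p \tag{1}$$

(Gotoh and Konno, 2000; Ogryczak and Ruszczyński, 2001). Others are obtained by optimizing the target:

$$h_c(X)=\inf_{\eta\in R}\big\{\mu_X-\eta+c\,\|(\eta-X)_+\|_p\big\},\qquad c\ge1. \tag{2}$$

We call these the *higher moment deviations*. They are due to Krokhmal (2007), and for $p=1$ they are the CVaR deviations. Dentcheva et al. (2010) expressed them through CVaR, and Pichler (2024) showed that they characterize the dominance relation. As far as we know, an arbitrary consistent risk measure has not been described in terms of these examples.

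We prove three results for every integer $k\ge3$.

* Kusuoka's theorem remains valid with (2) in place of CVaR, up to a factor $\gamma_k$ that multiplies the risk but not the mean. One may take $\gamma_3=5/2$ (Proposition 7).
* There is no exact version, either with (2) or with any other pointwise closed family of consistent risk measures of finite Hausdorff dimension (Proposition 9).
* Every nonzero consistent risk measure is at least a positive multiple of (1). We find the best multiple in terms of the risk assigned to a coin toss (Proposition 5).

The idea behind the first result is the $K$-divisibility theorem of interpolation theory (Cwikel, 1984; Brudnyi and Krugljak, 1991). A direct use of that theorem would distort the mean along with the risk. Keeping the mean exact requires separate decompositions of the upside and the downside, and for $k\ge4$ an estimate that links them.

Section 2 defines consistency. Section 3 develops our main tool, the risk profile of an outcome. The semideviation is treated in Section 4, the representation in Section 5, and the impossibility of an exact representation in Section 6. Three technical proofs are given in Appendix A.

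## 2. Higher degree dominance and mean-risk models

Fix an integer $k\ge3$, and let $p=k-1$ and $q=p/(p-1)$. Thus $p\ge2$ and $1<q\le2$. Dominance of degree $k$ is the relation

$$X\succeq Y\iff \|(\eta-X)_+\|_p\le\|(\eta-Y)_+\|_p\quad\text{for all }\eta\in R.$$

For $p=1$ this would be the comparison of the Outcome–Risk diagrams of Ogryczak and Ruszczyński (1999).

A *risk measure* is a convex, positively homogeneous function $r:L^\infty\to[0,\infty)$ such that $r(X+t)=r(X)$ for constant $t$. It is *consistent* if

$$X\succeq Y\ \Rightarrow\ \mu_X-r(X)\ge\mu_Y-r(Y). \tag{3}$$

A trade-off coefficient $\lambda>0$ is covered by replacing $r$ with $\lambda r$.

We write $\sigma(X)$ for the standard deviation, and put $D_X=(\mu_X-X)_+$ and $\Delta_X=\|D_X\|_\infty$. A *density* is a random variable $Z\ge0$ with $E\{Z\}=1$. The measures (2) have the known dual form (Dentcheva et al., 2010; Pichler, 2024)

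$$h_c(X)=\sup\big\{E\{(1-Z)X\}:\ Z\text{ a density},\ \|Z\|_q\le c\big\}. \tag{4}$$

As a function of $c$, $h_c(X)$ is concave, nondecreasing and continuous. It starts at $h_1(X)=0$ and tends to $h_\infty(X):=\Delta_X$.

The function $\eta\mapsto\|(\eta-X)_+\|_p$ is convex. Its conjugate equals $(\mu_X-h_c(X))/c$ at $1/c$, is zero at $0$, and is infinite outside $[0,1]$. This gives the characterization of Pichler (2024),

$$X\succeq Y\iff \mu_X-h_c(X)\ge\mu_Y-h_c(Y)\quad\text{for all }c\in[1,\infty], \tag{5}$$

and also the identity $\bar\delta_X=\sup_c h_c(X)/c$.

For a probability measure $\nu$ on $[1,\infty]$, let $h_\nu=\int h_c\,\nu(\mathrm dc)$. By (5), every supremum of such mixtures is consistent. The semideviation is one such supremum.

**Proposition 1.** *Let $r$ be a consistent risk measure.*

(i) *The value $r(X)$ depends only on the distribution of $X$ and is at most $\Delta_X$. In particular, $r$ is continuous under uniform convergence.*

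(ii) *If $h_c(X)\le h_c(Y)$ for all $c$, then $r(X)\le r(Y)$.*

(iii) *If $h_c(X)\le h_c(Y)+h_c(Y')$ for all $c$, then $r(X)\le2r(Y)+2r(Y')$.*

**Proof.** Outcomes with the same distribution dominate each other, and $X$ dominates its essential infimum. With subadditivity, this gives (i). For (ii), center $X$ and $Y$ and apply (5). For (iii), take $Y$ and $Y'$ independent. Jensen's inequality in (2) gives $h_c(Y+Y')\ge\max\{h_c(Y),h_c(Y')\}$. Now apply (ii) to $X$ and $2(Y+Y')$. □

With $m$ summands, the argument for (iii) gives the factor $m$. Our main task will be to make that factor independent of $m$.

## 3. The risk profile

We call the function $c\mapsto h_c(X)$ the *risk profile* of $X$. It behaves differently in two ranges. We say that $c$ is *small* if $c^q=1+\varepsilon^2$ with $0<\varepsilon\le1$, and *large* if $c^q\ge2$. The two ranges are described by the functions

$$A_X(\varepsilon)=\sup\big\{-E\{WX\}:\ E\{W\}=0,\ W\ge-1,\ \|W\|_2\le\varepsilon\big\},\qquad\varepsilon\ge0,$$

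$$B_f(c)=\min_{t\ge0}\big\{t+c\,\|(f-t)_+\|_p\big\},\qquad c\ge0,\quad f\ge0.$$

They are sublinear in $X$ and $f$, respectively, and $B_f$ increases with $f$. By (4), $A_X(\varepsilon)$ is the third degree profile at $c=\sqrt{1+\varepsilon^2}$.

For $0<s\le1$, let $G_s$ be an outcome with mean zero and the two values $-1$ and $s^{-2}$. Thus $\xi=G_1$ is a fair coin toss, and for small $s$ the outcome $G_s$ is a lottery ticket.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $k$, and $a\asymp b$ if also $b\lesssim a$. A function on $[0,\infty)$ is *admissible* if it is bounded, continuous, concave, nondecreasing and zero at the origin.

**Proposition 2.** *The functions $A_X$ and $B_f$ are admissible and have the following properties.*

P1. $A_X(\varepsilon)\le\min\{\varepsilon\sigma(X),\Delta_X\}$, *and* $A_X(\varepsilon)\to\Delta_X$ *as* $\varepsilon\to\infty$.

P2. $A_X(\varepsilon)\ge\varepsilon\|D_X\|_2$ *for* $\varepsilon\le1$, *and* $A_X(1)\le\sqrt2\,\bar\delta_X$.

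P3. $A_X(\varepsilon)\ge\inf_t\big\{\varepsilon\sigma(\min\{X,t\})+E\{(X-t)_+\}\big\}$.

P4. $A_{G_s}(\varepsilon)=\min\{\varepsilon/s,1\}$.

P5. *For small $c$,* $A_X(\varepsilon)\le h_c(X)\asymp A_X(\varepsilon)+\varepsilon^{2/q}\bar\delta_X$.

P6. *For large $c$,* $h_c(X)\asymp B_{D_X}(c)\ge\bar\delta_X$. *For* $0\le c\le2$, $B_f(c)\asymp c\|f\|_p$.

P7. *If $A_X(\varepsilon)\le A_Y(\min\{\varepsilon,1\})$ for all $\varepsilon$, then $h_c(X)\lesssim h_c(Y)$ for all $c$.*

A bound on $A_X$ or $B_f$ by a sum can be turned into a decomposition of the outcome itself. The constants do not depend on the number of summands.

**Proposition 3.** *Let $\varphi_1,\dots,\varphi_m$ be admissible.*

(i) *If $A_X\le\sum_j\varphi_j$, then $X$ is a uniform limit of sums $X_1+\dots+X_m$ with $A_{X_j}\le\frac52\varphi_j$.*

(ii) *If $f\ge0$ is bounded and $B_f\le\sum_j\varphi_j$, then $f$ is a uniform limit of sums $f_1+\dots+f_m$ with*

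$$f_j\ge0,\qquad B_{f_j}\le4\varphi_j,\qquad \sum_j\|f_j\|_2\le2\|f\|_2 .$$

Both propositions are proved in Appendix A.

## 4. Semideviation as the least risk measure

To bound a consistent risk measure from below, we construct a single outcome that dominates many others. For a bounded density $Z$ put

$$\tau(Z)=(E\{Z^q\}-1)^{1/q}.$$

If $Z$ is not constant, put $Y_Z=(1-Z^{q-1})/\tau(Z)^{q-1}$. Then $E\{ZY_Z\}=-\tau(Z)$. We write $X_-=(-X)_+$.

**Proposition 4.** *Let $Z$ be a bounded nonconstant density, and let $M=\|(Y_Z)_-\|_\infty$.*

(i) *If $\mu_X\le0$, $\|X_-\|_p=1$ and $M^pP\{X<0\}\le1$, then $Y_Z\succeq X$.*

(ii) *Every bounded density $Z'$ satisfies $-E\{Z'Y_Z\}\le\tau(Z')$. If $Z>0$ takes finitely many values, equality implies that $Z'-1$ is a multiple of $Z-1$.*

**Proof.** Let $V=Z^{q-1}$ and $\tau=\tau(Z)$, and define

$$H(x)=E\{(V+x)_+^p\}-(1+x)_+^p .$$

By Minkowski's inequality, $\|(V+x)_+\|_{p-1}-x$ is nonincreasing in $x$. It equals $1$ at $x=0$. Hence $H'\ge0$ for $x<0$ and $H'\le0$ for $x>0$, so that

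$$H(x)\le H(0)=\tau^q\quad\text{for all }x. \tag{6}$$

Substituting $1+x=\eta\tau^{q-1}$ gives

$$E\{(\eta-Y_Z)_+^p\}\le1+\eta_+^p\quad\text{for all }\eta. \tag{7}$$

(i) The function $E\{(\eta-X)_+^p\}$ equals $1$ at $\eta=0$. For $\eta>0$, its derivative is at least $p\eta^{p-1}$ by Jensen's inequality. Together with (7), this settles the case $\eta\ge0$. For $\eta<0$,

$$\|(\eta-Y_Z)_+\|_p\le(1-|\eta|/M)_+\le\big(1-|\eta|P\{X<0\}^{1/p}\big)_+\le\|(\eta-X)_+\|_p .$$

The first inequality follows from convexity on $[-M,0]$, and the last from the triangle inequality.

(ii) If $Z'=1$, the claim follows from $E\{V\}\le1$. Otherwise let $\tau'=\tau(Z')$ and $1+x=(\tau/\tau')^{q-1}$. By Hölder's inequality and (6),

$$\begin{aligned}E\{Z'V\}-1&\le\|Z'\|_q\|(V+x)_+\|_p-(1+x)\\&\le(1+\tau'^q)^{1/q}\big((1+x)^p+\tau^q\big)^{1/p}-(1+x)=\tau'\tau^{q-1}.\end{aligned}$$

This is the required inequality. Equality forces $H(x)=H(0)$ and makes $Z'$ proportional to $(V+x)_+^{p-1}$.

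If $p>2$, the derivative of $\|V+y\|_{p-1}-y$ at $y=0$ is $E\{V^{p-2}\}-1<0$. The maximum of $H$ on $(-1,\infty)$ is then attained only at $0$, so $Z'=Z$. If $p=2$, then $H'(y)=2E\{(Z+y)_-\}$ for $y>-1$. Hence $Z+x\ge0$ and $Z'=(Z+x)/(1+x)$. □

The inequality in (ii) expresses the convexity of $\tau$, which also follows from Latała and Oleszkiewicz (2000). Its equality case will be needed in Section 6.

For a consistent $r$ and an outcome $X$ as in (i), relation (3) gives

$$r(Y_Z)\ge E\{(1-Z)Y_Z\}\quad\Rightarrow\quad r(X)\ge\tau(Z)+\mu_X. \tag{8}$$

An important case is the rare loss $R_\alpha$, equal to $-\alpha^{-1/p}$ with probability $\alpha$ and to zero otherwise. It satisfies the conditions of (i) for small $\alpha$. As $\alpha\to0$, its mean tends to $0$ and its semideviation tends to $1$. Taking $\eta=(c^q-1)^{-1/p}$ in (2), we obtain

$$\limsup_{\alpha\to0}h_c(R_\alpha)\le-\eta+c(1+\eta^p)^{1/p}=(c^q-1)^{1/q},\qquad1<c<\infty. \tag{9}$$

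**Proposition 5.** *Let $r$ be a nonzero consistent risk measure, and let $b=r(\xi)$. Then $0<b\le1$, and for every outcome $X$,*

$$r(X)\ge\left(\frac{(1+b)^q+(1-b)^q}{2}-1\right)^{1/q}\bar\delta_X. \tag{10}$$

*For each $b$ the constant is the best possible. For $k=3$ it equals $b$.*

**Proof.** We have $b\le\Delta_\xi=1$. Every centered outcome with values in $[-1,1]$ dominates $\xi$, so $b=0$ would imply $r=0$.

Let $Z=1-b\xi$, so that the constant in (10) is $\tau(Z)$. Since $r(s+t\xi)=|t|b$, the hypothesis of (8) holds. Moreover,

$$(1+b)^{q-1}-1\le(q-1)b\le1,\qquad\tau(Z)^q\ge q(q-1)b^2/2 .$$

The second bound follows from Taylor's formula and the convexity of $v\mapsto(1+v)^{q-2}$. Since $p\ge2$, these bounds give $M^p\le2(q-1)/q\le1$. Thus (8) applies to every centered $X$ with $\bar\delta_X=1$, which proves (10).

For sharpness, take $r=h_c$ with $c=\|Z\|_q$. Conditioning on $\xi$ in (4) shows that $r(\xi)=b$. By (9), inequality (10) becomes an equality in the limit along $R_\alpha$. □

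Since $\|R_\alpha\|_s\to0$ for $s<p$, we obtain the following consequence.

**Corollary 1.** *If a nonzero risk measure satisfies $r(X)\le C\|X\|_s$ for some $1\le s<k-1$, then no positive multiple of it is consistent with dominance of degree $k$.*

This excludes the absolute semideviation, Gini's mean difference and the CVaR deviations from the third degree on. It excludes the standard semideviation from the fourth degree on.

## 5. Mixtures of higher moment deviations as risk measures

We now extend Proposition 1(iii) to any number of summands.

**Proposition 6.** *There is a constant $\gamma_k$, with $\gamma_3=5/2$, such that every consistent risk measure $r$ and all outcomes $X,Y_1,\dots,Y_m$ satisfy*

$$h_c(X)\le\sum_jh_c(Y_j)\ \text{ for all }c\quad\Rightarrow\quad r(X)\le\gamma_k\sum_jr(Y_j).$$

**Proof.** We may assume that all means are zero and that no $Y_j$ is constant. Write $S=\sum_jr(Y_j)$.

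For $k=3$ the hypothesis reads $A_X\le\sum_jA_{Y_j}$. Proposition 3(i) approximates $X$ by sums of outcomes $X_j$ with $A_{X_j}\le\frac52A_{Y_j}$. By Proposition 1(ii), $r(X_j)\le\frac52r(Y_j)$. Hence $r(X)\le\frac52S$.

Now let $k\ge4$, so that $2/q>1$.

*Step 1: a coin toss that links the two ranges.* Put $\Phi=\sum_jA_{Y_j}$ and $\beta=\sum_j\bar\delta_{Y_j}$. By P2, $0<\Phi(1)\le2\beta$. By concavity, $\Phi(\varepsilon)/\varepsilon^{2/q}\to\infty$ as $\varepsilon\to0$. We can therefore choose $s\in(0,1]$ with $\Phi(s)=2\beta s^{2/q}$. Define

$$a_j=2s^{2/q-1}\bar\delta_{Y_j},\qquad a=\sum_ja_j=\Phi(s)/s .$$

By P4 and concavity, the pair of outcomes $A_{Y_j}(s)G_s$ and $Y_j$ satisfies the hypothesis of P7. Thus $A_{Y_j}(s)r(G_s)\lesssim r(Y_j)$, and summation gives

$$as\,r(G_s)\lesssim S. \tag{11}$$

Next we claim that

$$h_c(a_j\xi)\lesssim h_c(Y_j)+h_c(a_jsG_s)\quad\text{for all }c.$$

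For small $c$, P5 bounds the left side by a multiple of $a_j\varepsilon$. If $\varepsilon\le s$, then $a_j\varepsilon=A_{a_jsG_s}(\varepsilon)$. If $\varepsilon\ge s$, then $a_j\varepsilon\le2\varepsilon^{2/q}\bar\delta_{Y_j}$. In both cases P5 proves the claim. For large $c$, the left side is at most $a_j\le2\bar\delta_{Y_j}$, and P6 applies.

Proposition 1(iii) now yields $a_jr(\xi)\lesssim r(Y_j)+a_js\,r(G_s)$. Summing and using (11), we get

$$r(a\xi)\lesssim S. \tag{12}$$

For $\varepsilon\le s$ we have $\beta\varepsilon^{2/q}\le a\varepsilon\le\Phi(\varepsilon)$, so the hypothesis and P5 give $A_X(\varepsilon)\lesssim\Phi(\varepsilon)$. For $\varepsilon\ge s$, concavity gives $A_X(\varepsilon)\le(\varepsilon/s)A_X(s)\lesssim a\varepsilon$. With P2, we conclude that

$$A_X(\varepsilon)\lesssim\Phi(\varepsilon)+a\varepsilon\quad(\varepsilon\le1),\qquad\|X_-\|_2\le A_X(1)\lesssim a. \tag{13}$$

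*Step 2: the upside.* Let $g=X_+=X+X_-$. For $\varepsilon\le1$, P1 and P2 give

$$A_g(\varepsilon)\le A_X(\varepsilon)+\varepsilon\|X_-\|_2\le2A_X(\varepsilon).$$

For every $\varepsilon$ we also have $A_g(\varepsilon)\le E\{g\}=E\{X_-\}\le A_X(1)$. Put $Y_0=a\xi$. By (13),

$$A_g(\varepsilon)\lesssim\sum_{j=0}^mA_{Y_j}(\min\{\varepsilon,1\})\quad\text{for all }\varepsilon.$$

The summands are admissible. Proposition 3(i) approximates $g$ by sums of outcomes $g_j$ with $A_{g_j}(\varepsilon)\lesssim A_{Y_j}(\min\{\varepsilon,1\})$. By P7, $r(g_j)\lesssim r(Y_j)$. Together with (12), this gives $r(g)\lesssim S$.

*Step 3: the downside.* Let $f=X_-$. The hypothesis and P6 give

$$B_f(c)\lesssim\sum_{j=1}^mB_{D_{Y_j}}(c),$$

first for large $c$ and then for all $c\ge0$. Take the pieces $f_j$ from Proposition 3(ii). They satisfy $B_{f_j}\lesssim B_{D_{Y_j}}$, and hence $\|f_j\|_p\lesssim\bar\delta_{Y_j}$.

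We have $D_{-f_j}\le f_j$ and $A_{-f_j}(\varepsilon)\le\varepsilon\|f_j\|_2$. Properties P4–P6 therefore give

$$h_c(-f_j)\lesssim h_c(Y_j)+h_c(\|f_j\|_2\,\xi)\quad\text{for all }c.$$

By Proposition 1(iii), $r(-f_j)\lesssim r(Y_j)+\|f_j\|_2\,r(\xi)$. Since $\sum_j\|f_j\|_2\le2\|f\|_2\lesssim a$, estimate (12) yields $r(-f)\lesssim S$.

Finally, $r(X)\le r(g)+r(-f)\lesssim S$. □

A separation argument turns this inequality into the representation.

**Proposition 7.** *Let $r$ be a risk measure consistent with dominance of integer degree $k\ge3$. Then there is a nonempty set $\mathcal M$ of probability measures on $[1,\infty]$ such that, for every bounded outcome $X$,*

$$\sup_{\nu\in\mathcal M}\int h_c(X)\,\nu(\mathrm dc)\ \le\ r(X)\ \le\ \gamma_k\sup_{\nu\in\mathcal M}\int h_c(X)\,\nu(\mathrm dc). \tag{14}$$

*The constant depends only on $k$, and $\gamma_3=5/2$ is valid.*

**Proof.** Let $\mathcal M=\{\nu:h_\nu\le r\}$. It contains the unit mass at $c=1$.

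Suppose that, for some $X$, no $\nu\in\mathcal M$ satisfies $h_\nu(X)\ge r(X)/\gamma_k$. The probability measures on $[1,\infty]$ form a weakly compact set, and risk profiles are continuous. So this inequality is already incompatible with finitely many conditions $h_\nu(Y_j)\le r(Y_j)$. Separating a compact convex set from the nonnegative orthant gives weights $w_0,\dots,w_m\ge0$ with

$$w_0\big(h_c(X)-r(X)/\gamma_k\big)+\sum_{j=1}^mw_j\big(r(Y_j)-h_c(Y_j)\big)<0\quad\text{for all }c.$$

Taking $c=1$ shows that $w_0>0$. Divide by $w_0$ and absorb the other weights into the $Y_j$. The number

$$d=\max_c\Big\{h_c(X)-\sum_{j=1}^mh_c(Y_j)\Big\}\ge0$$

then satisfies

$$d+\sum_{j=1}^mr(Y_j)<r(X)/\gamma_k. \tag{15}$$

Let $Y_0=dG_s$, so that $r(Y_0)\le d$. We show that $h_c(X)\le\sum_{j=0}^mh_c(Y_j)$ for all $c$ when $s$ is small. This is clear if $d=0$, so assume $d>0$.

If $c^q\ge1+s^2$, then $h_c(Y_0)\ge d$ by P4 and P5. If $c^q=1+\varepsilon^2$ with $\varepsilon<s$, then $h_c(Y_0)\ge d\varepsilon/s$, whereas $h_c(X)\lesssim\varepsilon\|X\|_\infty$. Thus a sufficiently small $s$ works.

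Proposition 6 now contradicts (15). □

In terms of the efficient frontier, a feasible outcome that minimizes the left side of (14) at a prescribed mean also minimizes $r$ within the factor $\gamma_k$. This holds for any feasible set.

Positive homogeneity can be dropped at no further cost.

**Corollary 2.** *Let $r:L^\infty\to[0,\infty)$ be convex and shift invariant, with $r(0)=0$, and suppose that it satisfies (3). Then there is a penalty $\psi$ with values in $[0,\infty]$ such that $\tilde r(X)=\sup_\nu\{h_\nu(X)-\psi(\nu)\}$ satisfies*

$$\tilde r(X)\le r(X)\le\tilde r(\gamma_kX).$$

**Proof.** For $t\ge0$ put $r_t(X)=\inf_{u>0}u\,[r(X/u)+t]$. This is a consistent risk measure: the expression is jointly convex in $(X,u)$, and dominance is invariant under positive scaling.

Clearly $r_t-t\le r$. If $s\mapsto sv-t$ is a supporting line of $s\mapsto r(sX)$ at $s=1$, then $t\ge0$ and $r_t(X)-t=r(X)$. Hence $r=\sup_t(r_t-t)$. Apply Proposition 7 to each $r_t$, and take $\psi(\nu)=\inf\{t\ge0:h_\nu\le r_t\}$. □

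## 6. Exact representation of risk measures

One might hope that other building blocks would remove the factor in (14). To show that no finite dimensional closed family can do so, we construct consistent risk measures with many flat pieces.

Take exponents $q=t_1>t_2>\dots>t_N>1$ and a bounded nonconstant density $Z$. Define

$$r_Z(X)=\sup\big\{E\{(1-Z')X\}:\ Z'\text{ a density},\ \|Z'\|_{t_i}\le\|Z\|_{t_i},\ i=1,\dots,N\big\}. \tag{16}$$

Thus $\mu_X-r_Z(X)$ is the worst expected outcome under several bounds on Rényi divergences.

**Proposition 8.** *There is $d_k\in(0,q-1)$ such that (16) is consistent whenever all the exponents lie in $[q-d_k,q]$.*

The proof is in Appendix A.

Let $\mathcal F$ be a family of consistent risk measures that is closed in the topology of pointwise convergence. It is compact, by Proposition 1(i) and Tychonoff's theorem. A *mixture* of its members is an integral with respect to a regular Borel probability measure on $\mathcal F$. We measure Hausdorff dimension in the metric $\sup_{\|X\|_\infty\le1}|\rho(X)-\rho'(X)|$.

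**Proposition 9.** *Let $k\ge3$ be an integer, and let $\mathcal F$ be a pointwise closed family of consistent risk measures. If every consistent risk measure is a supremum of mixtures of members of $\mathcal F$, then $\mathcal F$ has infinite Hausdorff dimension.*

**Proof.** Fix $N\ge3$ and exponents as in Proposition 8. Partition the probability space into $N$ equally likely events, and identify the outcomes that are constant on these events with $R^N$.

Let $Z\in R^N$ be a density with distinct positive values. The vectors $Z^{t_i-1}$ form a nonsingular generalized Vandermonde matrix. Hence the cone

$$C_Z=\Big\{-\sum_ia_iZ^{t_i-1}:\ a_i>0\Big\}$$

is open. Hölder's inequality gives $E\{Z'Z^{t_i-1}\}\le E\{Z^{t_i}\}$ for every $Z'$ allowed in (16). Consequently,

$$r_Z(X)=E\{(1-Z)X\}\quad\text{for }X\in C_Z .$$

Choose an open set $U$ of such densities and an open ball $O$, with center $X_0$, such that $O\subset C_Z$ for all $Z\in U$.

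Fix $Z\in U$. By the hypothesis and compactness, some mixture $\int\rho\,\nu(\mathrm d\rho)$ is at most $r_Z$ everywhere and equals it at $X_0$. A convex function that touches a linear function from below at the center of a ball coincides with it on the ball. Thus the mixture equals $r_Z$ on $O$.

Whenever $X_0\pm Y\in O$, the quantity

$$\rho(X_0+Y)+\rho(X_0-Y)-2\rho(X_0)$$

is nonnegative, is continuous in $\rho$, and has integral zero. It therefore vanishes on the support of $\nu$. So each $\rho$ in the support agrees on $O$ with a supporting linear functional on $R^N$, which we write as $X\mapsto E\{(1-Z_\rho)X\}$. The bound $\rho\le\Delta$ shows that $Z_\rho$ is a density. It depends continuously on $\rho$, and

$$Z=\int Z_\rho\,\nu(\mathrm d\rho). \tag{17}$$

We now test the mixture on rare losses. By (8), $\tau(Z_\rho)\le\liminf_n\rho(R_{1/n})$; this is trivial if $Z_\rho$ is constant. Also, $r_Z\le h_c$ for $c=\|Z\|_q$. Proposition 4(ii), Fatou's lemma and (9) give

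$$\tau(Z)=-\int E\{Z_\rho Y_Z\}\,\nu(\mathrm d\rho)\le\int\tau(Z_\rho)\,\nu(\mathrm d\rho)\le\liminf_nr_Z(R_{1/n})\le\tau(Z).$$

Equality holds throughout. By Proposition 4(ii), $Z_\rho-1$ is a multiple of $Z-1$ for almost every $\rho$. By (17), some of these multiples are positive.

Consider all members of $\mathcal F$ that are linear and nonzero on $O$, and assign to each the unit vector in the direction of $Z_\rho-1$. This map is Lipschitz on each set where $\|Z_\rho-1\|_2\ge1/n$. Its image contains the direction of $Z-1$ for every $Z\in U$, and these directions form an open subset of a sphere of dimension $N-2$. Thus $\mathcal F$ has Hausdorff dimension at least $N-2$, and $N$ is arbitrary. □

The family $\{h_c:1\le c\le\infty\}$ is pointwise closed. By concavity, $c\mapsto h_c$ is locally Lipschitz on $(1,\infty)$, so this family has dimension at most one. Recall also that the set $\mathcal M$ used to prove (14) is the largest possible.

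**Corollary 3.** *For every integer $k\ge3$, the least valid constant in (14) is finite and strictly greater than one. For $k=3$ it lies in $(1,5/2]$.*

## 7. Concluding remarks

Semideviations entered the theory of stochastic dominance as examples of consistent risk measures. Among convex, homogeneous and shift invariant risk measures, and for degrees $k\ge3$, they have a more basic role. The central semideviation of order $k-1$ is the least nonzero consistent measure up to scale. Its versions with optimized targets generate all consistent measures, within a factor depending only on the degree.

The second degree is exceptional in admitting an exact representation by a closed one-parameter family. From the third degree on, the response to rare losses prevents the flat pieces of the measures (16) from being assembled out of flat pieces with other directions.

We have not determined the best constant in (14), or whether it remains bounded as $k$ grows. The proofs also use events of arbitrarily small probability, so they make no claim about risk measures defined only on one fixed finite scenario space.

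## Appendix A

### A.1. Proof of Proposition 2

Admissibility and P1 follow from the definitions, the Cauchy–Schwarz inequality, and the bounds

$$\min\{c,1\}\|f\|_p\le B_f(c)\le\min\{c\|f\|_p,\|f\|_\infty\}. \tag{A.1}$$

P2. For the lower bound, take $W=\varepsilon(D_X-E\{D_X\})/\|D_X\|_2$. For the upper bound, use the third degree version of (2) with $\eta=\mu_X$ and $c=\sqrt2$, and note that $\|D_X\|_2\le\bar\delta_X$.

P3. The variable $(t-X)_+$ has standard deviation $v=\sigma(\min\{X,t\})$ and mean $F=t-\mu_X+E\{(X-t)_+\}$. Apply

$$\sqrt{1+\varepsilon^2}\,\sqrt{v^2+F^2}\ge\varepsilon v+F$$

in the third degree version of (2).

P4. We have $\sigma(G_s)=1/s$ and $\Delta_{G_s}=1$. The bound in P1 is attained by $W=-\min\{\varepsilon s,s^2\}G_s$.

P5. Write $Z=1+W$ in (4). If $\|W\|_2\le\varepsilon$, then $E\{Z^q\}\le(1+\varepsilon^2)^{q/2}\le c^q$. This proves $A_X(\varepsilon)\le h_c(X)$. We also use

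$$(1+w)^q-1-qw\asymp\min\{w^2,|w|^q\},\qquad w\ge-1. \tag{A.2}$$

For nonconstant $X$, let $V=\varepsilon^{2/q}(D_X/\bar\delta_X)^{p-1}$, so that $\|V\|_q=\varepsilon^{2/q}$. By (A.2), $W=\theta(V-E\{V\})$ is feasible for some $\theta>0$ depending only on $k$. It gives $h_c(X)\ge\theta\varepsilon^{2/q}\bar\delta_X$.

Conversely, split a feasible $W$ into $W'=\min\{W,1\}$ and $W''=(W-1)_+$. By (A.2), $\|W'\|_2\lesssim\varepsilon$ and $\|W''\|_q\lesssim\varepsilon^{2/q}$. Since $W'-E\{W'\}\ge-1$, concavity of $A_X$ gives $E\{W'(\mu_X-X)\}\lesssim A_X(\varepsilon)$. Hölder's inequality gives $E\{W''(\mu_X-X)\}\lesssim\varepsilon^{2/q}\bar\delta_X$.

P6. The infimum in (2) over $\eta\le\mu_X$ is $B_{D_X}(c)$. For $\eta>\mu_X$ we have $\|(\eta-X)_+\|_p\ge\max\{\eta-\mu_X,\bar\delta_X\}$. The expression in (2) is then at least

$$(c-1)\bar\delta_X\ge(1-2^{-1/q})B_{D_X}(c).$$

The remaining assertions follow from (A.1).

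P7. By P1 and P2, $\bar\delta_X\le\Delta_X\le A_Y(1)\le\sqrt2\,\bar\delta_Y$. For small $c$ use P5. For large $c$ use $h_c(X)\le\Delta_X$ and P6. □

### A.2. Proof of Proposition 3

We start with a form of the Lorentz–Shimogaki splitting theorem (see Bennett and Sharpley, 1988). Suppose that finitely many functions $e_i(x)=\min\{a_ix,b_i\}$, with $a_i,b_i>0$, satisfy $\sum_ie_i\le\sum_j\varphi_j$. Then there are $\theta_{ij}\ge0$ with

$$\sum_j\theta_{ij}=1,\qquad\sum_i\theta_{ij}e_i\le\varphi_j. \tag{A.3}$$

Indeed, $\sum_ie_i$ is the minimum of finitely many nonnegative, nondecreasing affine functions $\ell$. Treat them in turn. The set where $\sum_j\varphi_j>\ell$ is an interval. If it is bounded, replace every $\varphi_j$ on it by its chord. If it is unbounded, then $\ell$ is constant, and we replace every $\varphi_j$ on it by its value at the left endpoint.

These operations lower the $\varphi_j$ and keep them admissible. At the end their sum is $\sum_ie_i$. Each $\varphi_j$ is then piecewise linear, with kinks only at the points $b_i/a_i$. Let $\theta_{ij}$ be its share of the decrease in slope at $b_i/a_i$. This gives (A.3).

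(i) Assume that $X$ is not constant, and let $v(t)=\sigma(\min\{X,t\})$. Nondecreasing functions of $X$ have nonnegative covariance. Hence, for $t<t'$,

$$\sigma^2\big(\min\{X,t'\}-\min\{X,t\}\big)\le v(t')^2-v(t)^2. \tag{A.4}$$

In particular, $v$ increases strictly and continuously from $0$ to $\sigma(X)$ between the essential infimum and supremum of $X$.

Fix $u\in[0,1)$ and put $v_i=2^{i+u}$ for integer $i$. Define $t_i$ by $v(t_i)=v_i$ if $v_i<\sigma(X)$, and let $t_i=\operatorname{ess\,sup}X$ otherwise. The slices

$$S_i=\min\{X,t_i\}-\min\{X,t_{i-1}\}$$

sum uniformly to $X-\operatorname{ess\,inf}X$. By (A.4), $\sigma(S_i)\le\frac{\sqrt3}2v_i$.

Given $t$ with $v(t)>0$, let $I$ be the least index with $v_I\ge v(t)$. Then

$$\sum_{i\le I}\sigma(S_i)\le\sqrt3\,v_I,\qquad\sum_{i>I}E\{S_i\}\le E\{(X-t)_+\}.$$

If $v(t)=0$, the second bound holds for the sum over all $i$.

Average the decompositions for $u=0,1/n,\dots,(n-1)/n$. The average of $v_I/v(t)$ is at most $n^{-1}\sum_{l=1}^n2^{l/n}$, which tends to $1/\ln2$. Since $\sqrt3/\ln2<5/2$, a large $n$ gives a series of nonnegative terms $S$, with the same sum, such that

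$$\sum_S\min\{\varepsilon\sigma(S),E\{S\}\}\le\inf_t\Big\{\tfrac52\varepsilon v(t)+E\{(X-t)_+\}\Big\}\le\tfrac52A_X(\varepsilon).$$

The last inequality follows from P3.

Apply (A.3) to finitely many nonzero terms and to the functions $\frac52\varphi_j$. Put $X_j=\sum_S\theta_{Sj}S$. By P1 and sublinearity, $A_{X_j}\le\frac52\varphi_j$. Adding the constant $\operatorname{ess\,inf}X$ to $X_1$ proves (i).

(ii) Assume $f\ne0$. Define $0=t_0<t_1<\cdots$ by $\|(f-t_i)_+\|_p=2^{-i}\|f\|_p$. The slices $S_i=\min\{f,t_{i+1}\}-\min\{f,t_i\}$ sum uniformly to $f$. If $t_I\le t<t_{I+1}$, then

$$\sum_{i<I}\|S_i\|_\infty\le t,\qquad\sum_{i\ge I}\|S_i\|_p\le2^{1-I}\|f\|_p\le4\|(f-t)_+\|_p .$$

For $t\ge\|f\|_\infty$, the first bound holds for the sum over all $i$. Consequently,

$$\sum_i\min\{c\|S_i\|_p,\|S_i\|_\infty\}\le4B_f(c).$$

As before, (A.1) and (A.3) give $f_j=\sum_i\theta_{ij}S_i$ with $B_{f_j}\le4\varphi_j$.

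To estimate the $L^2$ norms, write $(f-t)_+=fw(f)$ with $w$ nondecreasing. Chebyshev's association inequality and then Jensen's inequality give

$$\frac{E\{f^2w(f)^2\}}{E\{f^2\}}\le\frac{E\{f^pw(f)^2\}}{E\{f^p\}}\le\left(\frac{E\{f^pw(f)^p\}}{E\{f^p\}}\right)^{2/p}.$$

Taking $t=t_i$ yields $\|S_i\|_2\le2^{-i}\|f\|_2$. Hence $\sum_j\|f_j\|_2\le2\|f\|_2$. □

### A.3. Proof of Proposition 8

For $a=(a_1,\dots,a_N)$ with positive entries, let

$$u_a(x)=\sup_{z\ge0}\Big\{zx-\sum_i\frac{a_i}{t_i}z^{t_i}\Big\}.$$

The constant density satisfies the constraints in (16) strictly. Lagrange duality therefore gives

$$\mu_X-r_Z(X)=\sup_{\eta,\;a>0}\Big\{\eta-E\{u_a(\eta-X)\}-\sum_i\frac{a_i}{t_i}E\{Z^{t_i}\}\Big\}.$$

Zero multipliers can be approached by positive ones, because increasing $a$ decreases $u_a$. It thus suffices to represent $u_a$ as an integral of the functions $(x-t)_+^p$ with respect to a nonnegative measure.

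Let $n=p-1$, and let $s_i=t_i-1\in[1/n-d,1/n]$, where $0<d<1/n$. For $x\le0$ we have $u_a(x)=0$. For $x>0$, the derivative $z=u_a'(x)$ solves $x=\sum_ia_iz^{s_i}$. By Taylor's formula, it is enough to prove that

$$z^{(j)}\ge0\quad(j\le n+1),\qquad z^{(j)}(0+)=0\quad(j<n). \tag{A.5}$$

Put $y=\ln z$, and define

$$J=\frac{\mathrm dx}{\mathrm dy}=\sum_ia_is_i\exp(s_iy),\qquad\kappa=\frac{\mathrm d\ln J}{\mathrm dy},\qquad\omega=\frac1n-\kappa\in[0,d].$$

Give the numbers $s_i$ probabilities proportional to the terms of $J$. Then $\kappa$ is their mean, and its derivatives in $y$ are their higher cumulants. The $l$th moment of $1/n-s_i$ is at most $d^{\,l-1}\omega$. Hence the derivatives of $\kappa$ of orders $1,\dots,n$ are $O(d\omega)$, with constants depending only on $k$.

Repeated differentiation gives $z^{(j)}=zJ^{-j}Q_j$, where

$$Q_0=1,\qquad Q_{j+1}=(1-j\kappa)Q_j+\frac{\mathrm dQ_j}{\mathrm dy}.$$

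Collecting the terms that contain a derivative of $\kappa$, we obtain

$$Q_j=\prod_{i=0}^{j-1}(1-i\kappa)+O(d\omega),\qquad j\le n+1.$$

For $j\le n$ the product is at least $n!/n^n$. For $j=n+1$ it is at least $n\omega\,n!/n^n$. All the $Q_j$ are therefore nonnegative if $d$ is sufficiently small in terms of $k$.

Finally, for $z\le1$ we have $J\ge(\sum_ia_is_i)z^{1/n}$. Thus $z^{(j)}=O(z^{1-j/n})\to0$ as $z\to0$, for $j<n$. This proves (A.5). □
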